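# Diffusion Models are Bayes Classifiers at Square-Root Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model classifies a noisy image by comparing class-conditional likelihoods, and randomized smoothing turns this into a strong certified defense. The main obstacle is the number of network evaluations, for which existing general guarantees are at least linear in the dimension $D$. We show that $\tilde O(K\sqrt D)$ evaluations suffice to compute the Bayes posterior over $K$ classes, for every data distribution on $[0,1]^D$, when the training error is inverse-polynomial. More generally, the clipped log-likelihood ratio of any two such models costs $\tilde O(\sqrt D)$ evaluations. The key is a new inequality: while two classes remain hard to distinguish, the Frobenius distance between their denoiser Jacobians integrates to only $\tilde O(D^{1/4})$. We also prove that the exponent $1/2$ is optimal, and that every classifier with a schedule fixed in advance needs $\tilde\Omega(D)$ evaluations, whatever its loss weights.

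## 1 Introduction

Diffusion classifiers [2, 3, 4] estimate one likelihood per class from denoising losses and apply Bayes' theorem. Chen et al. [1] extended them to Gaussian-corrupted inputs and obtained state-of-the-art certified robustness from a single pretrained model. Their best CIFAR-10 result uses about $10^9$ function evaluations per image, and they name this cost as their first limitation. They also observe that sharing noise between classes greatly reduces the cost, and they leave the choice of weights over noise levels open.

These observations lead to a basic question: **how many evaluations does it take to extract the Bayes classifier from a diffusion model?** A log-likelihood is a quantity of order $D$, and classification needs differences of log-likelihoods to constant accuracy. A cost linear in $D$ is therefore the natural guess.

We prove that the answer for accurately trained models is $\tilde\Theta(\sqrt D)$. Our **Adaptive Noised Diffusion Classifier (ANDC)** integrates the derivative of a log-likelihood ratio along a smooth random arc from pure noise to the input. Convexity splits this arc into $\tilde O(\sqrt D)$ pieces on which quadrature is nearly exact.

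The main difficulty is that the derivative contains the trace of a Jacobian, which has to be estimated with random probes. The standard bound on the Jacobian calls for order $D$ probes in total. We show that sharing each probe between the two classes reduces this to $\tilde O(\sqrt D)$, for all distributions.

We make three contributions.

- We compute likelihood ratios and Bayes posteriors with $\tilde O(\sqrt D)$ evaluations per class, with no smoothness assumption on the data or the network. The classifier inherits the certificates of the Bayes classifier, up to a prescribed tolerance.
- We prove a distribution-free inequality that quantifies the benefit of sharing noise between classes.
- We show that the dimension exponent is optimal, and that attaining it requires both adaptivity and inverse-polynomial training error.

## 2 Background

### 2.1 Diffusion Models

Let $x\in[0,1]^D$, with $D\ge2$, have a label $y$ that is uniform on $K\ge2$ classes. Let $P_y$ be the law of $x$ given $y$. We record a noisy image $x+\sigma\epsilon$ and its noise level as
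$$\theta=(u,\gamma),\qquad \gamma=\sigma^{-2},\qquad u=\gamma(x+\sigma\epsilon)\sim\mathcal N(\gamma x,\gamma I).$$
Up to a term that does not depend on $y$, the log-likelihood of $\theta$ is
$$\psi_y(\theta)=\log\int e^{\langle u,x\rangle-\gamma\|x\|^2/2}\,P_y(dx).$$
Write $m_y(\theta)$ and $\Sigma_y(\theta)$ for the posterior mean and covariance of $x$ in class $y$. Differentiation gives
$$\nabla_u\psi_y=m_y,\qquad \nabla_um_y=\Sigma_y,\qquad \partial_\gamma\psi_y=-\tfrac12\big(\|m_y\|^2+\operatorname{tr}\Sigma_y\big).\tag{1}$$

The input to be classified is $x_\tau=x+\sigma_\tau\epsilon$, where $\sigma_\tau\le1$. Put $\Gamma=\sigma_\tau^{-2}$. A *denoiser* is any measurable function $h_y(\theta)\in\mathbb R^D$, and an *evaluation* returns one of its values. Its *training error* is
$$\varepsilon_y=\frac12\int_0^\Gamma\mathbb E_{x\sim P_y,\ u\sim\mathcal N(\gamma x,\gamma I)}\|h_y(u,\gamma)-m_y(u,\gamma)\|^2\,d\gamma .$$
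This is the excess denoising loss over noise levels $\sigma\ge\sigma_\tau$, with the weights of the evidence lower bound (ELBO).

### 2.2 Diffusion Classifiers

The classifiers DC, EPNDC and APNDC of [1, 2] add noise to the input at preselected levels and use weighted reconstruction errors as logits. Noise sharing between classes appears in [1, 3, 4]. Exact likelihood formulas come from the probability flow ODE with Hutchinson's trace estimator [6, 12], and from denoising identities [7]. Chewi et al. [8] give a polynomial reduction from density estimation to score estimation. The general guarantees we know of for these tasks use a number of evaluations at least linear in $D$.

The cost of *sampling* is better understood. Xun and Price [9] proved a lower bound of $\tilde\Omega(\sqrt D)$. Recent work [10, 11] determines the query complexity, which is $\tilde\Theta(\sqrt D)$ for sufficiently accurate scores. Sampling guarantees do not provide a likelihood ratio at a given input, which also requires the trace in (1).

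### 2.3 Randomized Smoothing

For a possibly randomized base classifier $f$, let $p_A=\Pr[f(x+\sigma_\tau\epsilon)=y\mid x,y]$. The smoothed classifier predicts $y$ throughout the open ball of radius $\sigma_\tau\Phi^{-1}(p_A)$ around $x$ [5]. The *certified accuracy* of $f$ at radius $r$ is $\Pr_{x,y}[p_A\ge\Phi(r/\sigma_\tau)]$.

## 3 Methodology

We state the guarantees in Sec. 3.1, describe the algorithm in Sec. 3.2, and present the variance bound in Sec. 3.3. The letter $C$ denotes a sufficiently large absolute constant.

### 3.1 The Query Complexity of Diffusion Classifiers

Let $\operatorname{clip}_M$ denote projection onto $[-M,M]$.

**Theorem 3.1.** *(Proof in Appendix A.4.) Let $\alpha,\beta\in(0,\frac12)$, $M\ge1$ and $L_0=M+\log\frac{D}{\alpha\beta\sigma_\tau}$. There is a randomized algorithm that always makes at most*
$$C L_0^C\,\frac{\sqrt D}{\sigma_\tau\alpha^2}$$
*evaluations and has the following guarantee. Let $P_0,P_1$ be any distributions on $[0,1]^D$, with denoisers of training error at most $e^{-CL_0}$. If $x_\tau$ is a noisy sample from either distribution, then with probability at least $1-\beta$ the output is within $\alpha$ of*
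$$\operatorname{clip}_M\log\frac{p(x_\tau\mid 0)}{p(x_\tau\mid 1)}.$$

ANDC uses this routine to run a knockout tournament among the classes. It then compares the winner with every other class and normalizes the ratios.

**Theorem 3.2.** *(Proof in Appendix A.5.) Let $\alpha,\beta\in(0,\frac12)$, and suppose that every $\varepsilon_y\le(\alpha\beta\sigma_\tau/DK)^C$. With at most*
$$C\,\frac{K\sqrt D}{\sigma_\tau\alpha^2}\log^C\frac{DK}{\alpha\beta\sigma_\tau}$$
*evaluations, ANDC returns $\hat\pi$ such that $\sum_y|\hat\pi_y-p(y\mid x_\tau)|\le\alpha$, with probability at least $1-\beta$ over the input and the algorithm.*

The cost is polylogarithmic in $1/\beta$. This matters for certification, where rare errors determine the radius. Let $f^\star_\alpha$ output the Bayes label when its posterior exceeds all others by more than $\alpha$, and abstain otherwise.

**Corollary 3.3.** *For $r>0$, put $\beta_r=\Phi(r/\sigma_\tau+\alpha)-\Phi(r/\sigma_\tau)$, and apply Theorem 3.2 with $\beta\beta_r$ in place of $\beta$. The certified accuracy of $\arg\max_y\hat\pi_y$ at radius $r$ is at least that of $f^\star_\alpha$ at radius $r+\alpha\sigma_\tau$, minus $\beta$.*

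### 3.2 Adaptive Noised Diffusion Classifier

We now describe the routine of Theorem 3.1. Put $\ell=\psi_0-\psi_1$.

**The arc.** Draw $\omega\sim\mathcal N(0,I)$ and define a path $\theta(\varphi)$ of period $\pi$ by
$$\gamma(\varphi)=\Gamma\sin^2\varphi,\qquad u(\varphi)=\gamma(\varphi)x_\tau+\sqrt\Gamma\sin\varphi\cos\varphi\;\omega .$$
Given $x$, we have $u(\varphi)\sim\mathcal N(\gamma x,\gamma I)$, so every point of the path follows the training distribution. We regard functions of $\theta$ as functions of $\varphi$. Then $\ell(0)=0$, and $\ell(\pi/2)$ is the log-likelihood ratio of the input. Computing it as $\int_0^{\pi/2}\ell'$ is a form of path sampling [13].

**Probes.** By (1), the *ideal probe*
$$X_i=\langle u',m_i\rangle-\tfrac12\gamma'\big(\|m_i\|^2+\xi^\top\Sigma_i\xi\big),\qquad \xi\sim\mathcal N(0,I),$$
is unbiased for $\psi_i'(\varphi)$. To approximate it, add a little more noise:
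$$\theta^\xi=\Big((1-\delta^2)u+\delta\sqrt{(1-\delta^2)\gamma}\,\xi,\ (1-\delta^2)\gamma\Big).$$
This point also follows the training distribution. The *probe* is
$$\hat X_i=\langle u',h_i(\theta)\rangle-\frac{\gamma'}2\left(\|h_i(\theta)\|^2+\frac{\langle\xi,h_i(\theta^\xi)-h_i(\theta)\rangle}{\delta\sqrt\gamma}\right).$$
Both classes always use the same $\xi$.

**Parameters.** Choose large absolute constants $C_1,C_2,C_3$, in this order, and set
$$H=C_1\Gamma D\log\tfrac1\beta,\qquad L=C_2L_0,\qquad \delta=e^{-C_3L},$$
$$S=L^5H^{1/4},\qquad B=10^4S/\alpha^2,\qquad Q=L^{12}\sqrt H/\alpha^2.$$
A *pilot* at an angle consists of $\lceil500L\rceil$ independent probes.

Draw a shift $t$ uniformly from $[0,\pi]$. The *dyadic intervals* are the sets $t+\pi2^{-j}[k,k+1]$, with $j,k\in\mathbb Z$, whose lengths lie in $[\alpha/(32H),H^{-1/2}]$. Write $3I$ for the concentric triple of $I$. The *nodes* and *weights* of $I$ are those of the $\lceil L\rceil$-point Gauss–Legendre rule on 25 equal panels. The weights are positive and sum to $|I|$.

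> **Algorithm 1: one run of the likelihood-ratio estimator**
>
> 1. Set $\hat\ell=0$. Visit the longest dyadic intervals meeting $(0,\pi/2)$, from left to right.
> 2. A visited interval $I\subset[0,\pi/2]$ is *accepted* if $|I|\le1/H$, or if it passes the following test. For each class $i$, the pilot values $\hat X_i$ at the two ends of $3I$ together have range at most $1/|I|$.
> 3. If $I$ is neither accepted nor of the shortest length, visit its halves that meet $(0,\pi/2)$, depth first and from left to right.
> 4. If $I$ is accepted, consider each of its nodes, with weight $v$. Let $\hat r$ be the range of $\hat X_0-\hat X_1$ over the pilot at that node. Average $\hat X_0-\hat X_1$ over $\lceil Bv(\hat r+1)\rceil$ fresh probes, and add $v$ times the average to $\hat\ell$.
> 5. Return $\operatorname{clip}_M\hat\ell$ when the traversal ends, or as soon as $|\hat\ell|>L$ at the end of an accepted interval. Return $0$ if more than $Q$ evaluations would be needed.

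The final output is the median of $O(\log\frac1\beta)$ independent runs. The use of convexity to obtain a schedule of square-root length goes back to Štefankovič, Vempala and Vigoda [14].

### 3.3 Variance Reduction

A shared ideal probe $X_0-X_1$ has variance $\frac12\gamma'^2\|\Sigma_0-\Sigma_1\|_F^2$. Step 4 allocates probes in proportion to the standard deviation, so its cost is governed by
$$\alpha^{-2}\Big(\int\|\Sigma_0-\Sigma_1\|_F\,d\gamma\Big)^2.$$
Bounding the two covariances separately gives order $D$. The next theorem gives order $\sqrt D$.

**Theorem 3.4.** *Let $x\sim P_0$, and let $u_\gamma=\gamma x+W_\gamma$ for an independent Brownian motion $W$. Let $\Lambda\ge2+\log(\Gamma D)$ and $\chi=\mathbf 1\{|\ell|\le\Lambda\}$. Along $(u_\gamma,\gamma)$, define*
$$T_1=\int_0^\Gamma\chi\,\big(\|\Sigma_0\|_F+\|\Sigma_1\|_F\big)\,d\gamma,\qquad T_2=\int_0^\Gamma\chi\,\|\Sigma_0-\Sigma_1\|_F\,d\gamma .$$
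*Then*
$$\mathbb E\exp\frac{T_1}{C\Lambda^{1/2}(\Gamma D)^{1/2}}\le2,\qquad \mathbb E\exp\frac{T_2}{C\Lambda^{5/2}(\Gamma D)^{1/4}}\le2 .$$

*Proof sketch (full proof in Appendix A.2).* A difference of covariances is witnessed by a quadratic function of $x$. Soft thresholding estimates this function well at every signal-to-noise ratio. A large difference therefore forces information about the label to arrive quickly, on at least one of logarithmically many time scales. Only $O(\Lambda)$ information can arrive in expectation while $|\ell|\le\Lambda$.

## 4 Lower Bounds

In this section $K=2$ and $\sigma_\tau=1$. Fix $A\ge1$. The constant $c>0$ depends only on $A$, and $D$ is sufficiently large. Algorithms may be randomized and may query any image at any noise level.

**Theorem 4.1.** *(Proof in Appendix A.6.) Let $D^{-A}\le\varepsilon\le1$. Every algorithm making at most $c(\sqrt D+\varepsilon D)/\sqrt{\log D}$ evaluations has classification error at least $0.2$ on some problem with Bayes error at most $0.01$ and training errors at most $\varepsilon$.*

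Thus the dimension exponent in Theorem 3.2 is optimal, and attaining it requires training error $\tilde O(D^{-1/2})$. This theorem adapts lower bounds for sampling. The random code of hidden size comes from [9], and a term of order $\varepsilon D$ appears in [10]. Omitting codewords of small weight is used in [11].

An algorithm has a *fixed schedule* if it chooses all its evaluation points before seeing any answer. The points may depend on the input, and even on the clean image. The answers may be combined in any way. This covers DC, EPNDC and APNDC, which add noise to the input, with arbitrary weights and timesteps.

**Theorem 4.2.** *(Proof in Appendix A.6.) Every fixed-schedule algorithm making at most $cD/\log D$ evaluations has classification error at least $0.45$ on some problem with Bayes error at most $0.01$ and training errors at most $D^{-A}$.*

In particular, no choice of weights gives the classifiers of [1] the optimal worst-case cost.

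## 5 Conclusion

For a fixed number of classes, extracting the Bayes classifier from an accurately trained diffusion model takes $\tilde\Theta(\sqrt D)$ evaluations. Reaching this cost requires choosing noise levels in response to the denoiser's answers. Our algorithm combines such choices with shared probes, whose benefit follows from a general inequality between denoiser Jacobians and information about the label.

## Appendix A: Proofs

We write $\lesssim$ for an inequality up to an absolute constant.

### A.1 Lemmas

**Lemma A.1.** *Let $G$ be symmetric with $\|G\|_F=1$, and let $Z=\xi^\top G\xi-\operatorname{tr}G$. Then $\mathbb EZ^2=2$ and $\mathbb Ee^{|Z|/4}\le3$. Each of the events $Z\ge\frac1{12}$ and $Z\le-\frac1{12}$ has probability at least $\frac1{240}$.*

*Proof.* Diagonalize $G$. Direct calculation gives $\mathbb EZ^2=2$ and $\mathbb EZ^4\le60$. The exponential bound follows from $\mathbb Ee^{s(\xi_1^2-1)}\le e^{2s^2}$ for $|s|\le\frac14$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-=\frac12\mathbb E|Z|\ge30^{-1/2}$. Now apply the Paley–Zygmund inequality to $Z_+$ and to $Z_-$. ∎

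Let $\mathcal H=\{\Gamma2^{-j}:j\ge0\}\cap(\frac1{2D},\Gamma]$ and $\lambda=4\log(2\Gamma D)$. Then $|\mathcal H|\lesssim\lambda$.

**Lemma A.2.** *Let $\mu_0,\mu_1$ be distributions on $[0,1]^D$, with means $m_i$ and covariances $\Sigma_i$. Let $p_{i,h}$ be the density of $hx+\sqrt h\,\xi$ for $x\sim\mu_i$. Put*
$$d(h)=\int(\sqrt{p_{0,h}}-\sqrt{p_{1,h}})^2,\qquad \rho=\Gamma^{-1}+\|\Sigma_0\|_F+\|\Sigma_1\|_F+\|m_0-m_1\|^2 .$$
*Then*
$$\|\Sigma_0-\Sigma_1\|_F\lesssim\sqrt{\lambda\rho}\,\Big(\Gamma^{-1/2}+\sum_{h\in\mathcal H}\sqrt{d(h)/h}\Big).$$

*Proof.* Draw a fair bit $i$ and then $x\sim\mu_i$. Put $s=(-1)^i$ and $\bar x=x-\frac12(m_0+m_1)$. The covariance $\bar\Sigma$ of $x$ satisfies $\|\bar\Sigma\|_F\le\rho$. Fix a symmetric $G$ with $\|G\|_F=1$, and let $q=\bar x^\top G\bar x$. Then
$$\mathbb E[sq]=\tfrac12\langle G,\Sigma_0-\Sigma_1\rangle,\qquad \mathbb E|q|\le\langle|G|,\bar\Sigma\rangle\le\rho,\qquad \mathbb Eq^2\le D\rho,$$
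where $|G|=(G^2)^{1/2}$ and the last bound uses $|q|\le D$.

*Estimating $q$.* Let $h\in\mathcal H$. From the observation $\hat x=\bar x+\xi/\sqrt h$, form
$$\hat x^\top G\hat x-\frac{\operatorname{tr}G}h=q+\frac{2\langle G\bar x,\xi\rangle}{\sqrt h}+\frac Zh .$$
Let $\hat q$ be its soft thresholding [15] at level $\lambda/h$, that is, its image under $z\mapsto\operatorname{sign}(z)(|z|-\lambda/h)_+$. This map is 1-Lipschitz. If $|e|\le\lambda/h$, it sends $q+e$ to within $\min(|q|,2\lambda/h)$ of $q$. Hence
$$|\hat q-q|\le\min\Big(|q|,\frac{2\lambda}h\Big)+\frac{2|\langle G\bar x,\xi\rangle|}{\sqrt h}+\frac{(|Z|-\lambda)_+}h .$$
The first term has second moment at most $2\lambda\rho/h$. The second has second moment $4\operatorname{tr}(G^2\bar\Sigma)/h\le4\rho/h$. By Lemma A.1, the third has second moment $\lesssim e^{-\lambda/4}/h^2\le1/(\Gamma h)\le\rho/h$. Therefore
$$\mathbb E(\hat q-q)^2\lesssim\lambda\rho/h.\tag{2}$$

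*Decomposing over scales.* List $\mathcal H$ as $h_0<\dots<h_k=\Gamma$. Let $s_j$ and $q_j$ be the conditional expectations of $s$ and $q$ given the process $hx+W_h$ up to time $h_j$. Orthogonality of martingale increments gives
$$\mathbb E[sq]=\mathbb E[s_0q]+\sum_{j<k}\mathbb E[(s_{j+1}-s_j)(q-q_j)]+\mathbb E[(s-s_k)(q-q_k)].$$
The current value of the process is a sufficient statistic, so
$$\mathbb Es_j^2=\frac12\int\frac{(p_{0,h_j}-p_{1,h_j})^2}{p_{0,h_j}+p_{1,h_j}}\le d(h_j).$$
Consequently $\mathbb E(s_{j+1}-s_j)^2\le d(h_{j+1})$. Also $\mathbb E(s-s_k)^2\le1$.

By (2), $\mathbb E(q-q_j)^2\lesssim\lambda\rho/h_j$. Since $h_0\le1/D$, we also have $\mathbb Eq^2\le\rho/h_0$. Apply Cauchy–Schwarz to each term, use $h_{j+1}=2h_j$, and maximize over $G$. ∎

### A.2 Proof of Theorem 3.4

Let $\mathcal F_\gamma$ be the filtration of $u_\gamma$, and let $g=m_0-m_1$. The standard filtering equations (see [16]) are
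$$dm_i=\Sigma_i\big(d\tilde W+\mathbf 1_{i=1}\,g\,d\gamma\big),\qquad d\ell=\langle g,d\tilde W\rangle+\tfrac12\|g\|^2d\gamma,$$
where $d\tilde W=du_\gamma-m_0\,d\gamma$ defines an $\mathcal F$-Brownian motion. All coefficients are bounded, so the local martingales below are martingales.

Put $a=1/\Lambda\le\frac12$ and $V=e^{-a\ell}$, so that $\chi\le eV$. Fix $s\in[0,\Gamma]$ and work on the event $\chi_s=1$, where $V_s\le e$. Write $\mathbb E_s$ for expectation given $\mathcal F_s$. Time integrals below run over $[s,\Gamma]$.

*Means.* The drift of $V$ is $-\frac12a(1-a)V\|g\|^2$. Thus $V$ is a positive supermartingale, and
$$\mathbb E_s\int V\|g\|^2\lesssim\Lambda.\tag{3}$$

*Covariances.* The process $V(D-\|m_i\|^2)$ is nonnegative. By Itô's formula, its drift is at most
$$V\big(-\|\Sigma_i\|_F^2+2|m_i^\top\Sigma_ig|\big)\le V\big(-\tfrac12\|\Sigma_i\|_F^2+2D\|g\|^2\big).$$
Together with (3), this gives $\mathbb E_s\int V\|\Sigma_i\|_F^2\lesssim D\Lambda$. By Cauchy–Schwarz,
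$$\mathbb E_s\int\chi\,\big(\|\Sigma_0\|_F+\|\Sigma_1\|_F\big)\lesssim\sqrt{\Lambda\Gamma D}.\tag{4}$$

*Information.* Let $d_\gamma(h)$ and $\rho_\gamma$ be the quantities of Lemma A.2 for the two posteriors at time $\gamma$. Given $\mathcal F_\gamma$, the increment $u_{\gamma+h}-u_\gamma$ has density $p_{i,h}$ under class $i$, and its likelihood ratio is $e^{\ell_{\gamma+h}-\ell_\gamma}$. The inequality $p^{1-a}q^a\le(1-2a)p+2a\sqrt{pq}$ therefore gives
$$\mathbb E_\gamma V_{\gamma+h}\le V_\gamma\big(1-a\,d_\gamma(h)\big).$$
Integrating in $\gamma$ and telescoping, we obtain
$$\mathbb E_s\int\chi\,d_\gamma(h)\le e\Lambda\int\mathbb E_s[V_\gamma-V_{\gamma+h}]\le e\Lambda hV_s\lesssim\Lambda h.\tag{5}$$

By (3) and (4), $\mathbb E_s\int\chi\rho_\gamma\lesssim\Lambda\sqrt{\Gamma D}$. Lemma A.2, Cauchy–Schwarz, (5) and $\lambda\lesssim\Lambda$ now give
$$\mathbb E_s\int\chi\,\|\Sigma_0-\Sigma_1\|_F\lesssim\big(\lambda\Lambda\sqrt{\Gamma D}\big)^{1/2}\big(1+\lambda\sqrt\Lambda\big)\lesssim\Lambda^{5/2}(\Gamma D)^{1/4}.\tag{6}$$

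*Tails.* We use Khasminskii's argument. Let $f$ be the integrand of (4) or (6), let $b$ be the corresponding bound, and put $T=\int_0^\Gamma f$. The bound holds whenever $f_s\ne0$. It also holds at $s=0$, because $\ell_0=0$.

Write $T^k$ as $k!$ times an integral over ordered times, and condition successively from the last time backwards. This gives $\mathbb ET^k\le k!\,b^k$, and hence $\mathbb Ee^{T/(2b)}\le2$. ∎

### A.3 Quadrature on Flat Intervals

Let $E(\varphi,x)=\langle u(\varphi),x\rangle-\gamma(\varphi)\|x\|^2/2$. This is a linear combination of $1$, $\cos2\varphi$ and $\sin2\varphi$. If $\|x_\tau\|,\|\omega\|\lesssim\sqrt{D\log(1/\beta)}$, the choice of $C_1$ ensures
$$|E'|,\,|E''|\le H\qquad\text{for }x\in[0,1]^D,\ |\operatorname{Im}\varphi|\le1.\tag{7}$$
Assume (7). For real $\varphi$ we then have $|\psi_i'|\le H$, and $\psi_i''=\operatorname{Var}(E')+\mathbb E[E'']\ge-H$, with moments taken under the posterior.

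Call a dyadic interval $I$ of length $w$ *flat for class $i$* if the values of $\psi_i'$ at the two ends of $3I$ differ by at most $2/w$. This holds automatically when $w\le1/H$.

**Lemma A.3.** *Under (7), the following hold.*

*(a) At most $O(\sqrt H)$ dyadic intervals, counted modulo $\pi$, have values of $\psi_i'$ at the ends of $3I$ differing by $1/(4|I|)$ or more.*

*(b) If $I$ is flat for class $i$, then $\psi_i'$ has oscillation at most $8/|I|$ on $3I$. Moreover, the nodes and weights of $I$ compute $\int_I\psi_i'$ with error at most $25\cdot4^{-L}$.*

*Proof.* We drop the index $i$.

(a) Periodicity and $\psi''\ge-H$ give $\int_0^\pi|\psi''|\le2\pi H$. The triples of the intervals of length $w$ cover the period three times, so at most $24\pi Hw$ such intervals qualify. Sum over the dyadic lengths $w\le H^{-1/2}$.

(b) Let $w=|I|$. Since $\psi''\ge-H$, the oscillation is at most $2/w+6Hw\le8/w$.

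Fix $\varphi\in I$. Take expectations under the posterior at $\varphi$, and put $T=E'(\varphi,x)-\psi'(\varphi)$. For complex $|\zeta|\le w$,
$$E(\varphi+\zeta,x)-E(\varphi,x)-\zeta\psi'(\varphi)=\zeta T+R_\zeta,\qquad |R_\zeta|\le\frac{|\zeta|^2}{2w^2}.$$
For real $\zeta$ we have
$$\log\mathbb Ee^{\zeta T+R_\zeta}=\psi(\varphi+\zeta)-\psi(\varphi)-\zeta\psi'(\varphi)\le8.$$
Taking $\zeta=\pm w$ gives $\mathbb Ee^{w|T|+1/2}\le2e^9$. For complex $|\zeta|\le w/25$, Jensen's inequality then yields
$$\big|\mathbb Ee^{\zeta T+R_\zeta}-1\big|\le(2e^9)^{1/25}-1<\tfrac12 .$$
The logarithm is therefore holomorphic and bounded by $1$ on this disc. Cauchy's estimate gives $|\psi^{(n)}(\varphi)|\le n!\,(25/w)^n$ for $n\ge2$.

On a panel of length $l$, the $k$-point Gauss–Legendre rule for $f$ has error at most
$$\frac{l^{2k+1}(k!)^4}{(2k+1)((2k)!)^3}\sup|f^{(2k)}|.$$
With $f=\psi'$ and $l=w/25$, this is at most $\binom{2k}k^{-2}\le4^{-k}$. ∎

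### A.4 Proof of Theorem 3.1

The algorithm is symmetric in the two classes, so assume that the input comes from class $0$. Write $\Pr_i$ for probability when it comes from class $i$. Set $\Lambda=6L$ and $\chi=\mathbf 1\{|\ell|\le\Lambda\}$.

A *grid angle* is an endpoint or a node of a dyadic interval, taken modulo $\pi$. There are $N=O(HL/\alpha)\le e^{L/4}$ grid angles, and each is uniformly distributed because of the shift. At each of them, draw in advance one pilot and a sequence of fresh probes.

**Step 1: four likely events.**

- **(E1)** The norm bounds preceding (7) hold.
- **(E2)** At every grid angle, $\ell\ge1-L$. If $\ell\ge L-1$ at some grid angle, then $\ell(\pi/2)>M$.
- **(E3)** At every grid angle, the pilot and the first $Q$ fresh probes satisfy $|\hat X_0-X_0|\le e^{-L}$. Wherever $\ell\le\Lambda$, they also satisfy $|\hat X_1-X_1|\le e^{-L}$.
- **(E4)** At every grid angle, and for each $G\in\{\Sigma_0,\Sigma_1,\Sigma_0-\Sigma_1\}$, the pilot values of $\xi^\top G\xi-\operatorname{tr}G$ have absolute value at most $8L\|G\|_F$. Their maximum is at least $\|G\|_F/12$, and their minimum is at most $-\|G\|_F/12$.

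We claim that these events fail with total probability at most $\beta/100$. Gaussian tail bounds handle (E1). Lemma A.1 and a union bound handle (E4).

For (E2), we have $\mathbb E_0e^{-\ell}=\mathbb E_1e^{\ell}=1$ at every angle. The first part therefore fails with probability at most $Ne^{1-L}$. The input and all internal randomness have joint likelihood ratio $e^{\ell(\pi/2)}$. So the second part fails with probability at most
$$e^M\,{\Pr}_1[\ell\ge L-1\text{ at some grid angle}]\le Ne^{M+1-L}.$$

Event (E3) concerns at most $e^{2L}$ probes. Except with probability $e^{-L}$, they all have $\|\xi\|\le e^{2L}$. The first two derivatives of $m_i$ in $\theta$ are cumulants of $(x,-\|x\|^2/2)$, so they are bounded by a polynomial in $D$. Under (E1), Taylor's theorem gives
$$m_i(\theta^\xi)-m_i(\theta)=\delta\sqrt\gamma\,\Sigma_i\xi+O(\delta^2e^{O(L)}).$$
Also $|\gamma'|/\sqrt\gamma\le2\sqrt\Gamma$. Hence, if $\|h_i-m_i\|\le\delta^2$ at both $\theta$ and $\theta^\xi$, the probe error is at most $\delta e^{O(L)}\le e^{-L}$.

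It remains to bound the probability of a larger denoiser error. A uniform angle lies within $b$ of a multiple of $\pi/2$ with probability $O(b)$. The remaining angles give $\gamma$ a density $O(1/b)$. By Markov's inequality, at either evaluation point,
$${\Pr}_i\big[\|h_i-m_i\|>\delta^2\big]\lesssim\inf_{b>0}\Big(b+\frac{\varepsilon_i}{b\delta^4}\Big)\lesssim\frac{\sqrt{\varepsilon_i}}{\delta^2}.$$
The triple $(\varphi,\theta,\xi)$ has likelihood ratio $e^{\ell(\theta)}$. On $\{\ell(\theta)\le\Lambda\}$, the bound for class $1$ therefore transfers to $\Pr_0$ with an extra factor $e^\Lambda$. A union bound proves the claim once $C$ is large enough.

**Step 2: the total variance.** Define
$$F_1=|\gamma'|\big(\|\Sigma_0\|_F+\|\Sigma_1\|_F\big),\qquad F_2=|\gamma'|\,\|\Sigma_0-\Sigma_1\|_F.$$
In the next event, the sums run over all dyadic intervals modulo $\pi$, whether or not they are visited.

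- **(E5)** $\sum_I|I|\,(\chi F_1)(\min I)\le L^3\sqrt H$ and $\sum_I\sum_{\text{nodes of }I}v\,\chi F_2\le S$.

Given $x_\tau$, the point $u(\varphi)$ has law $\mathcal N(\gamma x_\tau,\gamma(1-\gamma/\Gamma)I)$. This is also the law of $u_\gamma$ in Theorem 3.4 given $u_\Gamma=\Gamma x_\tau$. Averaging over $\omega$ and the shift, each dyadic length therefore contributes exactly $2\mathbb E[T_j\mid x_\tau]$ to the $j$-th sum. There are $O(L)$ lengths.

By Theorem 3.4 and the inequalities of Jensen and Markov, all inputs outside a set of probability $4e^{-L}$ satisfy
$$\mathbb E[T_1\mid x_\tau]\lesssim L^{3/2}\sqrt H,\qquad \mathbb E[T_2\mid x_\tau]\lesssim L^{7/2}H^{1/4}.$$
For these inputs, (E5) fails with conditional probability $O(L^{-1/2})\le0.05$.

Now condition on the input, $\omega$, the shift and the pilots. These determine the nodes and sample sizes that the run would use without its stopping rules. Go through those nodes with $\chi=1$ in order. For each, take $v$ times the difference between the average of its fresh ideal probes $X_0-X_1$ and $\ell'$.

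- **(E6)** All partial sums of these independent centered variables have absolute value at most $\alpha/4$.

Suppose that (E4), (E5) and the pilot part of (E3) hold. At each of these nodes,
$$F_2/12\le\hat r+1\le8LF_2+2.\tag{8}$$
One ideal probe has variance $F_2^2/2$. The total variance is thus at most $6\sum vF_2/B\le6\alpha^2/10^4$. By Kolmogorov's maximal inequality, (E6) fails with conditional probability at most $0.01$.

Combine this with Step 1 and Markov's inequality. Outside a set of inputs of probability $\beta/2$, the events (E1)–(E6) hold together with conditional probability at least $0.8$. Assume from now on that they hold.

**Step 3: correctness.** We show by induction that every accepted interval $I$ reached by the run has three properties:

- it is flat for both classes;
- $\ell\le\Lambda$ on $3I$;
- $|\hat\ell-\ell|\le\alpha/2$ at its right end.

The initial uncovered piece of $[0,\pi/2]$ has length at most $\alpha/(16H)$, so it changes $\ell$ by at most $\alpha/8$.

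Let $I=[s,s+w]$ be the next accepted interval. Since the run has not stopped, $\ell(s)\le L+1$. By (E4), $\psi_0'$ lies between the extreme ideal pilot values at each end of $3I$. Acceptance and (E3) therefore imply that $I$ is flat for class $0$.

We do not yet know that the class-$1$ denoiser is accurate on $3I$, but convexity supplies this. By Lemma A.3, $\psi_0$ is within $16$ of its tangent at $s$ throughout $3I$. The function $\psi_1+H(\varphi-s)^2/2$ is convex, and the added term is at most $2$. Thus $-\ell$ is within $18$ of a convex function $f$ on $3I$.

By (E2), $f\le L+18$ at both ends of $3I$, while $f(s)\ge-L-19$. Extend the chords from the two ends through $s$. Convexity gives
$$f\ge-L-19-2(2L+37)\qquad\text{on }3I.$$
Hence $\ell\le5L+111\le\Lambda$ on $3I$. Now (E3) applies to class $1$ as well, so $I$ is flat for that class too.

Every node used so far has $\chi=1$. By (E3), (E6) and Lemma A.3, the error at the right end of $I$ is at most
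$$\alpha/8+\alpha/4+\pi e^{-L}+50N4^{-L}\le\alpha/2.$$
This completes the induction.

If the traversal finishes, the final uncovered piece adds at most $\alpha/8$, and the output is correct. A stop with $\hat\ell<-L$ would contradict (E2). A stop with $\hat\ell>L$ implies $\ell(\pi/2)>M$ by (E2), so the output $M$ is correct.

**Step 4: cost.** We count the intervals that are split. There are three cases.

1. The interval is not contained in $[0,\pi/2]$, or $\ell>\Lambda$ at an end of $3I$. By Step 3, $\ell\le\Lambda$ on the part already traversed. Hence $3I$ contains $0$, $\pi/2$, or $\inf\{\varphi\ge0:\ell(\varphi)>\Lambda\}$. There are $O(1)$ such intervals of each length.
2. For some class, $\psi_i'$ differs by at least $1/(4|I|)$ between the ends of $3I$. By Lemma A.3, there are $O(\sqrt H)$ such intervals.
3. Neither case applies, but the test fails. Then some ideal pilot value at an end of $3I$ deviates from its mean by at least $1/(4|I|)$. By (E4), $|I|\chi F_1\gtrsim1/L$ at that end. By (E5), there are $O(L^4\sqrt H)$ such intervals.

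The run starts from $O(\sqrt H)$ longest intervals, so it visits $O(L^4\sqrt H)$ intervals in all. Pilots and the rounding of sample sizes cost $O(L^2)$ evaluations per interval. By (8) and (E5), the remaining fresh probes cost
$$O(BLS)=O(L^{11}\sqrt H/\alpha^2).$$
The cap $Q$ is therefore not reached.

Outside the exceptional set of inputs, each run thus succeeds with probability at least $0.8$. The median of $O(\log\frac1\beta)$ runs fails with probability at most $\beta/2$. The cap gives the stated cost on every input. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

Write $\pi_y=p(y\mid x_\tau)$. Apply Theorem 3.1 with accuracy $\alpha/10$, failure probability $\beta/K^3$ and $M=\log(10K^2/\alpha)$.

For the analysis, imagine that all pairs of classes are compared. Call a class *safe* if every comparison involving it is correct. The true class is unsafe with probability at most $\beta/K^2$. The comparisons are independent of the label given $x_\tau$, so
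$$\mathbb E\sum_y\pi_y\mathbf 1\{y\text{ is unsafe}\}\le\beta/K^2.$$
Hence, with probability at least $1-\beta$, every class with $\pi_y\ge K^{-2}$ is safe.

On this event, the largest surviving posterior starts at $1/K$ or more. It falls by a factor of at most $e^{\alpha/10}$ in each of the $\lceil\log_2K\rceil$ rounds, and so stays above $K^{-2}$. The winner $y_0$ is therefore safe, and every ratio $r_y=\pi_y/\pi_{y_0}$ is at most $K^2\le e^M$.

The final comparisons estimate $\max(r_y,e^{-M})$ within a factor $e^{\alpha/10}$. Since $\sum_yr_y\ge1$, the total absolute error in the ratios is at most $\frac\alpha2\sum_yr_y$. Normalization at most doubles this relative error. At most $2K$ comparisons are performed, which proves Theorem 3.2.

For the corollary, apply Markov's inequality. For all but a $\beta$ fraction of pairs $(x,y)$, ANDC fails with conditional probability at most $\beta_r$. When it succeeds and $f^\star_\alpha$ does not abstain, their labels agree. For these pairs, its value of $p_A$ is at least that of $f^\star_\alpha$ minus $\beta_r$. ∎

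### A.6 Proofs of the Lower Bounds

**The random code.** Let $\mathcal U$ be uniform on $\{0,1\}^D$. Let $\nu_\theta$ be its posterior, and let $\bar m(\theta)$ be the posterior mean. The measure $\nu_\theta$ is a product measure with covariance at most $I/4$.

Put $\iota_\theta(c)=\log(2^D\nu_\theta(c))$. In each coordinate, the probability of drawing an outcome of mass at most $e^{-s}$ is at most $2e^{-s}$. Under $\nu_\theta$, the variable $\iota_\theta$ is therefore a sum of $D$ independent subexponential variables, with constants independent of $\theta$.

Let $\kappa>0$ be the mutual information between a fair bit and its noisy copy at $\sigma=1$. Draw $R$ uniformly from $[\kappa D/4,\kappa D/2]$, and set $J=2\lceil e^R/2\rceil$, so that $R\le\log J\le R+1$. Draw independent codewords $c_1,\dots,c_J\sim\mathcal U$.

Define $w(c)=e^{\iota_\theta(c)}/J$ and $w_j=w(c_j)$. A noisy random codeword has density $\sum_jw_j$ relative to a noisy sample of $\mathcal U$. For fixed $R$ and $\theta$,
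$$\mathbb E\sum_jw_jf(c_j)=\mathbb E_{\nu_\theta}f.\tag{9}$$

At $\sigma=1$, the source of a noisy sample has $\iota_\theta\ge3\kappa D/4$ with probability $1-o(1)$. Some other codeword reaches this value with probability at most $Je^{-3\kappa D/4}=o(1)$. Thresholding $\iota_\theta$ therefore decodes noisy codewords and distinguishes them from independent noisy samples of $\mathcal U$.

Put $\eta=0.01$. Both constructions below have Bayes error at most $\eta/2+o(1)$, with probability $1-o(1)$ over the code.

**Proof of Theorem 4.1.** For a fair bit $b$, let
$$P_b=\mathcal U,\qquad P_{1-b}=\eta\,\mathcal U+(1-\eta)\operatorname{Unif}(c_1,\dots,c_J).$$
Given a threshold $p$, call $\theta$ *exposed* if some $w_j\ge p$. The denoisers are exact at exposed points and return $\bar m(\theta)$ elsewhere. Class $b$ then has no error.

At an unexposed point, class $1-b$ has density ratio $Z=\eta+(1-\eta)\sum_jw_j\ge\eta$. Its denoiser error has norm $(1-\eta)\|\Xi\|/Z$, where
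$$\Xi=\sum_jw_j\mathbf 1\{w_j<p\}(c_j-\bar m).$$
The squared error, weighted by the density ratio, is at most $\|\Xi\|^2/\eta$. Put $z=\nu_\theta(w<p)$. Independence, (9) and the covariance bound give
$$\mathbb E\|\Xi\|^2\le D\,\mathbb E_{\nu_\theta}[w\mathbf 1\{w<p\}]+z(1-z),\tag{10}$$
$$\Pr[\max_jw_j\ge p]\le\mathbb E_{\nu_\theta}[w^{-1}\mathbf 1\{w\ge p\}].\tag{11}$$

*Case $\varepsilon\ge CD^{-1/2}$.* Average over $R$, whose density is $O(1/D)$. The first term of (10) becomes $O(p)$. The second becomes $O((1+\mathbb E|\iota-\iota'|)/D)=O(D^{-1/2})$, where $\iota$ and $\iota'$ are independent copies of $\iota_\theta$ under $\nu_\theta$. The bound (11) becomes $O(1/(pD))$.

Take $p$ to be a small constant multiple of $\varepsilon$. The mean training error is then at most $\varepsilon/100$, and each fixed point is exposed with probability $O(1/(\varepsilon D))$.

*Case $\varepsilon<CD^{-1/2}$.* Take $p=D^{-A-2}$. By Bernstein's inequality, there is $\Delta=O_A(\sqrt{D\log D})$ such that $\Delta\ge2\log(1/p)$ and
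$$\nu_\theta\big(|\iota_\theta-\mathbb E_{\nu_\theta}\iota_\theta|\ge\Delta/2\big)\le p^2\qquad\text{for all }\theta.$$
In this case, also declare $\theta$ exposed when $|\mathbb E_{\nu_\theta}\iota_\theta-\log J|\le\Delta$.

Outside this window, either $\nu_\theta(w\ge p)\le p^2$ or $\nu_\theta(w\le1/p)\le p^2$. There (10) is at most $2Dp$ and (11) is at most $2p$. The mean training error is thus at most $\varepsilon/100$, and each fixed point is exposed with probability $O_A(\sqrt{\log D/D})$.

*Indistinguishability.* Condition on the true label being $b$. The input is then independent of $b$, $R$ and the code. Run the algorithm with all answers replaced by $\bar m$. Its queries and output are independent of the instance, so it is wrong with probability at least $\frac12$.

The real run is identical unless one of these queries is exposed. In both cases, this has probability at most $0.01$ for small enough $c$. The error averaged over instances is therefore at least $0.245$.

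Instances that violate the training-error or Bayes-error requirement have probability at most $0.01+o(1)$. Some remaining instance has classification error at least $0.2$. ∎

**Proof of Theorem 4.2.** Split the codeword indices uniformly at random into two equal groups. Let $P_y$ put mass $\eta$ on $\mathcal U$ and spread the remaining mass uniformly over group $y$. Take $p=D^{-A-2}$.

Fix $y$, and let $s_j=1$ for indices in group $y$ and $s_j=-1$ otherwise. Then $m_y=Y/Z$, where
$$Z=\eta+(1-\eta)\sum_j(1+s_j)w_j,\qquad Y=\eta\bar m+(1-\eta)\sum_j(1+s_j)w_jc_j .$$
Define $h_y$ by two cases.

1. If some $w_j>1/p$, return the codeword of largest weight, breaking ties by index.
2. Otherwise, return $Y/Z$ computed with $s_j$ replaced by $0$ whenever $w_j<p$.

*Training error.* In the first case, Jensen's inequality gives $\|h_y-m_y\|^2\le\mathbb E[\|h_y-x\|^2\mid\theta,y]$. If $h_y\ne x$, then a codeword other than the source has weight above $1/p$. By (9) and Markov's inequality, this has probability at most $p$. The contribution to the mean squared error is at most $Dp$.

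In the second case, $h_y\in[0,1]^D$ and $Z\ge\eta$. Hence
$$Z\|h_y-m_y\|^2\le\frac2\eta\left(\Big\|\sum_{w_j<p}s_jw_jc_j\Big\|^2+D\Big(\sum_{w_j<p}s_jw_j\Big)^2\right).$$
Balanced random signs satisfy $\mathbb E\|\sum_js_ja_j\|^2\le2\sum_j\|a_j\|^2$ for any vectors $a_j$. The right side therefore has mean at most $(8Dp/\eta)\,\mathbb E\sum_jw_j=8Dp/\eta$. The mean training error is $O(Dp)=o(D^{-A})$.

*Indistinguishability.* Suppose that the source is a codeword $c_*$, and that the algorithm makes $n$ queries. The answers depend on the labels only through the set $\mathcal V$ of indices whose weight lies in $[p,1/p]$ at some query. Since the schedule is fixed, $\mathcal V$ is determined independently of the labels.

The queries and $c_*$ are jointly independent of $R$. For each query, the source has weight in $[p,1/p]$ only if $\log J$ lies in a prescribed interval of length $2\log(1/p)$. Thus
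$$\Pr[*\in\mathcal V]\lesssim n\log(1/p)/D,$$
which is at most $0.01$ for small enough $c$.

By (9), $\mathbb E|\mathcal V|\le1+n/p$, so $|\mathcal V|\le\sqrt J$ with probability $1-o(1)$. Suppose that this holds and that $*\notin\mathcal V$. Given the labels in $\mathcal V$, each value of the source label has probability at most $\frac12+o(1)$.

The average classification error is therefore at least $0.99\cdot0.99\cdot\frac12-o(1)>0.48$. The training-error and Bayes-error requirements hold with probability $1-o(1)$. Some admissible instance therefore has classification error at least $0.45$. ∎

## Appendix B: Limitations

These are worst-case asymptotic results, and we report no experiments. We have not optimized the logarithmic factors or the exponent in the training-error assumption. The lower bounds establish the optimal dependence on $D$, but not on $K$, $\alpha$ or $\sigma_\tau$. Whether Theorem 4.1 is tight at intermediate training errors remains open.
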